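# Ad Hoc Microphone Array Calibration from Sparse Local Distances: Belief Propagation with Boundary Anchors Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best accuracy with which an ad hoc array can be calibrated when each microphone has, on average, a fixed number $c$ of noisy distance measurements, all within a range $d_{\max}$. The microphones are uniformly distributed in a convex region. Those within $d_{\max}$ of the boundary have known positions, and no rough positions are given for the others. The measurement errors are independent and may follow any known law under which one measurement carries finite information. The number $N$ of microphones tends to infinity first, and then the region grows relative to $d_{\max}$. We prove that, for all but countably many $c$, ordinary belief propagation attains the Bayes-optimal truncated position error, with a number of iterations independent of $N$. The limit is identified through a branching random walk observed beyond a distant hyperplane. The proof is a threshold saturation argument in which the coupling coordinate is the unknown position itself.

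**Keywords:** ad hoc array calibration, missing distances, belief propagation, threshold saturation, branching random walk.

## 1. Introduction

Calibration is the recovery of microphone positions from measurements made by the array. When the measurements are pairwise distances, the long ones are usually unavailable, some short ones are lost at random, and the rest are noisy. The basic questions are how accurately the positions can be recovered and whether a practical algorithm reaches that accuracy.

Taghizadeh et al. [1] formulated this model and bounded the error of matrix completion in terms of $N$, the sampling probability $p$ and the noise level. Their proof requires $pN\gg\log N$ and assumes that only a fraction $O(\log N/N)$ of the pairs is out of range.

Karbasi and Oh [2] and Javanmard and Montanari [3] treated short ranges, with at least order $\log N$ measurements per sensor. Arias-Castro and Vishwanath proved perturbation bounds for sequential lateration [4] and minimax rates for classical scaling of a complete distance matrix [5]. These results do not give the optimal error at fixed noise and bounded mean degree. In that regime the posterior of a position can stay broad or multimodal.

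Ihler et al. [6] and Wymeersch et al. [7] developed belief propagation (BP) for such situations, and it is now a standard method of cooperative localization. To our knowledge, its optimality has not been proved for a range model with many cycles. El Alaoui and Montanari [8] proved that local algorithms are optimal on amenable graphs with a little side information. They also showed that this can fail on locally tree-like graphs, and random erasures produce graphs of that kind.

The goal of this paper is to show that, with anchors along the boundary, the limited range makes BP optimal. The mechanism is known in coding theory as threshold saturation [9, 10]. There, each variable is assigned a known place along a chain, and accurate decoding spreads from one end. In calibration the place of a microphone is the unknown, so the chain cannot be observed. The proof overcomes this in two ways. It extracts independent rough positions from an arbitrarily small share of the measurements. It then uses translation invariance to show that two branches of the limiting tree never gain information abruptly at the same moment of a spatial sweep.

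Section 2 describes a use case, Section 3 the model and Section 4 the algorithm. Section 5 states the guarantee and derives it from two theorems proved in the appendices. Section 6 discusses related methods, and Section 7 concludes.

## 2. Example Use Case

Consider many synchronized microphones in a large reverberant hall, with surveyed positions near the walls. In diffuse noise, the coherence of two signals is a sinc function of frequency times distance, and fitting it gives a distance estimate [11]. The fit is useful only at short range, about $73$ cm in the recordings of [1]. Suppose that each device obtains a usable fit with only a few of its many neighbors. A microphone in the middle of the hall is then linked to the walls only by long chains of noisy measurements. We idealize their errors as independent and use no other property of the sound field.

## 3. Problem Formulation

### 3.1. Distance Measurements

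Take $d_{\max}=1$. Let $\Omega=L\Omega_0$, where $\Omega_0\subset\mathbb R^\zeta$ is a fixed convex body. Let $\Omega^\circ$ be the set of points at distance more than $1$ from the complement of $\Omega$, and assume it is nonempty.

The positions $x_1,\dots,x_N$ are independent and uniform on $\Omega$. Microphones outside $\Omega^\circ$ are *anchors*, and their positions are known. Their expected fraction is $O(1/L)$.

Each pair at distance at most $1$ is measured independently with probability
$$p=\frac{c\,|\Omega|}{N\omega_\zeta},$$
where $\omega_\zeta$ is the volume of the unit ball. No other pair is measured. The reason why an entry is missing is not observed. Thus $c$ is the limiting mean number of measurements at an interior microphone.

### 3.2. Noise Model

Given the positions, the measured values are independent, with a known law that depends only on the true distance. Let $w$ be uniform in the unit ball and let $Y$ be a measurement of $|w|$. Our only assumption on this law is
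$$I(w;Y)<\infty. \tag{A}$$
It holds for the multiplicative model $Y=|w|(1+\Upsilon)$ of [1] whenever $\Upsilon$ has a bounded density and finite variance. It is preserved by adding jitter, quantization or outliers.

Let $\nu$ be the law of $Y$, and let $k(w,y)=k_y(w)$ be the density of $(w,Y)$ with respect to $dw\,\nu(dy)$. Each $k_y$ is an even probability density on the unit ball. By (A), $\log k(w,Y)$ is integrable, and we write $\mathbb E\log k$ for its mean.

### 3.3. Evaluation Measure

A positive fraction of the microphones has no measurement, so the loss must be bounded. For a continuous function $u\ge0$ vanishing at infinity, the *score* of an estimator is
$$\frac1N\sum_{i=1}^N\mathbb E\,u(\hat x_i-x_i).$$
Maximizing it with $u(x)=(b-|x|)_+$ minimizes the mean position error truncated at $b$. The choice $u(x)=(b^2-|x|^2)_+$ gives the truncated squared error. Let $S^*(N,L)$ be the largest score of any estimator, with no limit on computation.

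## 4. Belief Propagation Algorithm

An anchor sends the point mass at its position. Every other microphone starts from the uniform law on $\Omega^\circ$ and iterates
$$m_{i\to j}(x)\ \propto\ \mathbf 1_{\Omega^\circ}(x)\prod_{l\sim i,\ l\ne j}(k_{Y_{il}}*m_{l\to i})(x), \tag{1}$$
where $l\sim i$ means that the pair was measured. In round $n$ it forms the belief $m_i$ by taking the product over all its neighbors, and outputs a maximizer of $u*m_i$. If a normalization fails, the output is arbitrary.

This is the sum-product rule used in [6, 7]. It requires $O(nN)$ message updates on average. We treat the integrals in (1) as exact, and write $S_n(N,L)$ for the score.

## 5. Theoretical Guarantees for Microphone Calibration

The limiting accuracy is described by the following *$c$-tree*. Its root $o$ has position $x_o$, and each vertex has a Poisson$(c)$ number of children. Each edge carries an independent copy of $(w,Y)$. The child is displaced from its parent by $w$, and $Y$ is the edge label.

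For $s\in\mathbb R$, put $[x]_s=x$ if the first coordinate of $x$ is less than $s$, and $[x]_s=*$ otherwise. The *level-$s$ observation* consists of the abstract tree, its labels, and $[x_v]_s$ for all vertices $v$.

An estimator $\hat x$ of $x_o$ may be randomized, and it may abstain with score zero. Call it *remote* if:

- translating all positions translates $\hat x$ by the same vector;
- for every $s$, it is a function of the level-$s$ observation and its own randomness, almost surely for almost every $x_o$.

Define
$$G_u(c)=\sup_{\hat x\text{ remote}}\mathbb E\,u(\hat x-x_o).$$
This is nondecreasing in $c$, since edges can be deleted at random. A remote estimator must abstain on a finite tree, whose observation at low levels is unchanged by small translations. Hence $G_u(c)\le\theta(c)\|u\|_\infty$, where $\theta(c)$ is the survival probability.

**Theorem 1.** *Assume (A). For every $c>0$ and every $u$ as in Section 3.3,*
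$$\lim_{n\to\infty}\lim_{N\to\infty}S_n(N,L)\ \ge\ G_u(c)\qquad\text{for every }L, \tag{2}$$
$$\limsup_{L\to\infty}\limsup_{N\to\infty}S^*(N,L)\ \le\ G_u(c+). \tag{3}$$
*Consequently, for $c$ outside a countable set that depends only on $\zeta$ and the noise law, both $S_n$ and $S^*$ tend to $G_u(c)$ as $N\to\infty$, $n\to\infty$ and $L\to\infty$, in this order.*

The first ingredient of the proof shows that distance from the anchors does not destroy the information about position.

**Theorem 2.** *For every $c>1$ there is a remote estimator that abstains only on finite trees and whose error has a finite exponential moment.*

The proof is in Appendix 1. Together with (2), it shows that for $c>1$, BP with a suitable $u$ locates a limiting fraction at least $\theta(c)-Ce^{-b/C}$ of the microphones to within $b\,d_{\max}$. The constant $C$ does not depend on $L$. For $c\le1$, (3) shows that no method locates a positive limiting fraction to within a fixed multiple of $d_{\max}$.

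### 5.1. An Auxiliary Tree

Fix $c,\delta>0$ and a bounded probability density $\beta$ with an exponential moment. Give each vertex $v$ of the $c$-tree a Poisson$(\delta)$ number of *beacons*. Their values are $x_v+\Xi$, with independent errors $\Xi\sim\beta$.

Each edge and each beacon becomes active at an independent uniform time in $[0,1]$. Each vertex is revealed at an independent uniform time in $[1,2]$. The *shape* is the abstract tree with its beacons and all these times.

At time $t$, a *source* is an active beacon or a revealed vertex, whose value is its position. A vertex is *tied* if a descending path of active edges, possibly empty, leads from it to a source.

Let $\mathcal F_{t,s}$ be generated by the shape and by the following data on the active cluster of the root: the labels, the source values, and $[x_v]_s$ for all tied $v$. These $\sigma$-fields increase in $t$ and in $s$. Put $\mathcal F_t=\bigcap_s\mathcal F_{t,s}$.

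Give $x_o$ the Lebesgue prior. Suppose that the root is tied, and let $z$ be the value of a source in its cluster, chosen from the shape. The measure then factors as $dz$ times the probability law of the configuration translated by $-z$. We call this the *frame* of that source. In particular, the conditional law $m_t$ of $x_o$ given $\mathcal F_t$ is well defined.

On $\{|z|\le r\}$, level $s$ lies between the levels $s-r$ and $s+r$ of the frame. Letting $s\to-\infty$ shows that $m_t$ is translation equivariant. If the root is not tied, let $m_t$ be Lebesgue measure. Expectations of translation-invariant quantities are taken with $x_o=0$.

Write
$$Z(m,m',y)=\iint k(x-x',y)\,m(dx)\,m'(dx').$$
This equals $1$ if exactly one of $m,m'$ is Lebesgue measure. We also set it to $1$ if both are. Define
$$\alpha(t)=\mathbb E\log Z(m_t,m'_t,Y),\qquad \gamma(t)=\mathbb E\log(\beta*m_t)(x_o+\Xi),$$
$$\chi(t)=\mathbb E[\log m_t(x_o)\mid o\text{ not revealed}].$$
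In $\alpha$, the roots of two independent trees are joined by an edge $(w,Y)$, and each posterior uses only its own tree. In $\gamma$, the error $\Xi$ is a fresh copy.

**Theorem 3.** *Under (A), the functions $\alpha,\gamma,\chi$ are bounded, and*
$$\int_0^1\Big[\frac c2\big(\mathbb E\log k-\alpha(t)\big)+\delta\big(\mathbb E\log\beta(\Xi)-\gamma(t)\big)\Big]dt\ \le\ \int_1^2\chi(t)\,dt. \tag{4}$$

The proof is in Appendix 2.

We also need an elementary identity for $q_t=\mathbb P(o\text{ tied}\mid o\text{ not revealed})$:
$$\int_0^1\Big[\frac c2(1-q_t^2)+\delta(1-q_t)\Big]dt=\int_1^2q_t\,dt. \tag{5}$$
To check it, let $f_t$ be the probability that the root is not tied. Then $f_t=e^{-t(c(1-f_t)+\delta)}$ on $[0,1]$, and $f_t=(2-t)e^{-c(1-f_t)-\delta}$ on $[1,2]$. The function $f_t-\frac c2\min(t,1)f_t^2$ falls from $1$ to $0$. By implicit differentiation, its derivative is minus the left integrand of (5) on $(0,1)$, and $-(1-q_t)$ on $(1,2)$. This gives (5).

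### 5.2. Proof of Theorem 1

**Step 1: the local limit and the bound (2).** Explore the measurement graph to depth $n$ from one microphone, stopping at anchors. As $N\to\infty$, the result, with its labels and true positions, converges in total variation to the first $n$ generations of the *stopped tree*. This is the $c$-tree with $x_o$ uniform on $\Omega$, cut at vertices outside $\Omega^\circ$.

Indeed, the unit ball around a non-anchor lies in $\Omega$, and its binomial set of neighbors converges to a Poisson process. The exploration has bounded expected size, so cycles and conditioning on earlier non-edges have vanishing effect. Two starting microphones give independent trees.

The expected number of children does not depend on the position in $\Omega^\circ$. Hence (1) is Bayes' rule on the stopped tree, and $\lim_NS_n$ is the best score obtainable from $n$ generations. By martingale convergence, it increases to the best score obtainable from the whole stopped tree.

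An observer of the stopped tree can grow independent $c$-trees from its anchors. This produces the level-$s$ observation of a full $c$-tree for every $s$ whose half-space misses $\Omega$. Any remote estimator can therefore be used, which proves (2).

**Step 2: beacons from spare measurements.** Fix $c<c_1<c'$ with $c'>1$. In a $c'$-tree, keep each edge with probability $c_1/c'$. The cluster of the root is a $c_1$-tree.

Each of its vertices $v$ has a Poisson$(\delta)$ number of discarded children with infinite subtrees, where $\delta=(c'-c_1)\theta(c')$. Apply Theorem 2 to each such subtree and add an independent standard Gaussian vector. The results have the form $x_v+\Xi$. The errors are independent of one another and of the $c_1$-tree, and they have a bounded density $\beta$ with an exponential moment.

From now on, use the auxiliary tree with parameters $(c_1,\delta,\beta)$. For $t\le1$, its observation $\mathcal F_{t,s}$ can be generated from the level-$s$ observation of the $c'$-tree. Maximizing $u*m_t$ is thus a remote estimator, and
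$$\mathbb E\big[\|u*m_t\|_\infty;\ o\text{ tied}\big]\le G_u(c'),\qquad t\le1. \tag{6}$$

**Step 3: an enlarged array.** Keep the $N$ positions and the anchors. During $[0,1]$, give each pair a Poisson stream of measurements with intensity
$$\frac{c_1|\Omega|}{N}\,k(x_i-x_j,y)\,dt\,\nu(dy),$$
and give each microphone beacons at rate $\delta$. Reveal each position at a uniform time in $[1,2]$.

Let $\mathcal D_t$ be the data at time $t$, and let $P_t$ be the posterior of $x_1$. Fix $t_0\in(c/c_1,1)$. For $t\ge t_0$ and large $N$, the original data can be generated from $\mathcal D_t$ by discarding measurements. Therefore
$$S^*\le g_N(t):=\mathbb E\|u*P_t\|_\infty,\qquad t_0\le t\le1. \tag{7}$$

Put $\psi(a)=a\log a$. We use the standard information formula for Poisson channels, which follows from the likelihood formula for marked point processes [12, 13]. Suppose that, given $X$, the process $\Pi$ is Poisson with intensity $\lambda(X,\xi)\,dt\,d\xi$ and bounded total mass, and that $\int\mathbb E[\lambda\log(\lambda/\mathbb E\lambda)]\,d\xi<\infty$. Then
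$$I(X;\Pi_{[0,1]})=\int_0^1\!\!\int\mathbb E\big[\psi(\lambda)-\psi(\mathbb E[\lambda\mid\Pi_{[0,t]}])\big]\,d\xi\,dt.$$

With $K_y=k(x_1-x_2,y)$, define
$$e_N(t)=\frac{c_1|\Omega|(N-1)}{2N}\int\mathbb E\big[\psi(K_y)-\psi(\mathbb E[K_y\mid\mathcal D_t])\big]\nu(dy),$$
$$b_N(t)=\delta\,\mathbb E\log\frac{\beta(\Xi)}{(\beta*P_t)(x_1+\Xi)},$$
$$r_N(t)=I(x_1;\mathcal D_t\mid\text{anchors},\ 1\text{ not revealed}).$$
Writing $X=(x_1,\dots,x_N)$, we have
$$\int_0^1(e_N+b_N)\,dt=\frac1NI(X;\mathcal D_1\mid\text{anchors})=\int_1^2r_N\,dt. \tag{8}$$
The first equality is the Poisson formula. For the second, consider $I(X;\mathcal D_1\mid\text{anchors, revealed positions})$. It is affine in each reveal probability and vanishes when all positions are revealed. By the chain rule and the independence of the positions, its derivative in $t$ is $-Nr_N(t)$.

**Step 4: bounds from the tree.** Restricting the data to depth $n$ increases $e_N$ and $b_N$ and decreases $r_N$. Mutual information is lower semicontinuous under the convergence in Step 1. So is $\mathbb E\psi(\mathbb E[K_y\mid\cdot\,])$, because $\psi(a)=\sup_b(ab-e^{b-1})$ and the law of $K_y$ is fixed. After letting $N\to\infty$ and then $n\to\infty$, we may therefore bound all three quantities using any predictor computed from stopped trees.

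As in Step 1, a stopped tree can generate $m_t$. Predict the position by $\hat m=m_t$ if the root is tied, and by the uniform law on $\Omega$ otherwise. Predict $K_y$ by $\hat K_y=Z(m_t,m_t',y)$ if both roots are tied, and by $1/|\Omega|$ otherwise.

Put $\ell=\log|\Omega|$. We obtain
$$\begin{aligned}
\limsup_Ne_N(t)&\le \bar e(t)+o(1),&\bar e&=\tfrac{c_1}2\big[\mathbb E\log k-\alpha+(1-q_t^2)\ell\big],\\
\limsup_Nb_N(t)&\le \bar b(t)+o(1),&\bar b&=\delta\big[\mathbb E\log\beta(\Xi)-\gamma+(1-q_t)\ell\big],\\
\liminf_Nr_N(t)&\ge \bar r(t)-o(1),&\bar r&=\chi+q_t\ell.
\end{aligned} \tag{9}$$
Here $o(1)$ refers to $L\to\infty$ and is uniform in $t$.

For the first line, use
$$\mathbb E\big[\psi(K_y)-\psi(\mathbb E[K_y\mid\cdot\,])\big]\le\mathbb E\big[K_y\log(K_y/\hat K_y)-K_y+\hat K_y\big].$$
By equivariance, integrating $\mathbb E[m_t';\text{ tied}]$ over all root positions in $\mathbb R^\zeta$ gives $q_t$ times Lebesgue measure. Hence $\int\mathbb E\hat K_y\,d\nu\le1/|\Omega|$, whereas $\int\mathbb EK_y\,d\nu\ge|\Omega^\circ|/|\Omega|^2$. The logarithmic term gives $\bar e$ when $x_1\in\Omega^\circ$. The boundary layer contributes $O(\ell/L)$, by the integrability bound (14) below.

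The other two lines are the logarithmic losses of $\beta*\hat m$ and $\hat m$. We use that the entropy of $x_1+\Xi$ is $\ell+o(1)$, since $\Xi$ has exponential tails.

Theorem 3 compares the parts of (9) that do not contain $\ell$. Identity (5) cancels the coefficients of $\ell$. Thus
$$\int_0^1(\bar e+\bar b)\,dt\le\int_1^2\bar r\,dt. \tag{10}$$

**Step 5: from information to accuracy.** The Fourier transform of $\beta$ is real analytic and nonzero at the origin, so its zero set has empty interior. No nonzero finite measure therefore annihilates all functions $v*\beta$ with $v\in C_0(\mathbb R^\zeta)$. By the Hahn–Banach theorem, these functions are dense in $C_0$.

Approximate $u$ by one of them and apply Pinsker's inequality. For each $\eta>0$ this gives a constant $C$, independent of $L$, such that all probability laws $P,Q$ satisfy
$$\|u*P\|_\infty\le\|u*Q\|_\infty+\eta+C\delta\,\mathrm{KL}(\beta*P\,\|\,\beta*Q). \tag{11}$$
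If $P$ is a posterior and $Q$ is computed from the same data, the expected divergence is the difference of their logarithmic losses for $x_1+\Xi$.

Apply (11) first to $P_t$ and the depth-$n$ posterior. Pass to the limit as in Step 4. Then apply it to the posterior on the stopped tree and $\hat m$. The uniform law on $\Omega$ has score $o(1)$, so (6) yields
$$\limsup_N\big[g_N(t)+Cb_N(t)\big]\le G_u(c')+2\eta+C\bar b(t)+o(1). \tag{12}$$

By (7) and (8),
$$(1-t_0)S^*\le\int_{t_0}^1g_N\,dt+C\int_0^1(e_N+b_N)\,dt-C\int_1^2r_N\,dt.$$
For fixed $L$, the functions $g_N,e_N,b_N$ are uniformly bounded and $r_N\ge0$. Fatou's lemma, with (9), (10) and (12), gives
$$\limsup_L\limsup_NS^*\le G_u(c')+2\eta.$$
Let $\eta\downarrow0$ and $c'\downarrow\max(c,1)$. Since $G_u(1+)=0$, this proves (3).

Finally, $G_u$ is monotone in $c$ and $1$-Lipschitz in $u$ for the supremum norm. Its discontinuities for a countable dense family of functions $u$ form the required exceptional set. ∎

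## 6. Related Methods

### 6.1. Matrix Completion and Rigidity

The methods of [1, 3] need no anchors, and [3] allows adversarial errors. Theorem 1 uses anchors and a known noise law. In return, it identifies the optimal score itself, at bounded mean degree.

For exact distances on Erdős–Rényi graphs, Kasiviswanathan et al. [14] found a discontinuous rigidity transition in the plane, and Peled [15] studied the transition in higher dimensions. This suggests that the BP recursion can have several fixed points at low noise. Our proof assumes neither uniqueness nor contraction.

### 6.2. Spatial Coupling

Comparing two integrals of the same mutual information is the Maxwell construction of Méasson et al. [16]. Translating a profile to compare Bethe potentials is the idea behind the saturation proofs of Kumar et al. [10], Donoho et al. [17] and Barbier et al. [18]. We use both ideas.

In those works the coupling coordinate is known and the coupling is designed. Here the coordinate is hidden, the prior in the limiting tree is improper, and the same distance governs both the existence and the value of a measurement. Step 2 and Appendix 2 address these differences.

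## 7. Conclusions

With boundary anchors and independent errors satisfying (A), BP attains the best limiting calibration score for all but countably many mean degrees. For $c>1$, the error on the giant component stays of order $d_{\max}$ however large the region is.

The theorem takes $N\to\infty$ first. It gives no rate of convergence and no explicit bound on the number of iterations. We have not proved that a single calibrated sub-array can replace the boundary anchors.

## Appendix 1. Proof of Theorem 2

We use the additive martingales of Biggins [19]. Put $M(\lambda)=c\,\mathbb Ee^{\lambda\cdot w}$ and
$$W_n(\lambda)=M(\lambda)^{-n}\sum_{|v|=n}e^{\lambda\cdot(x_v-x_o)}.$$
The $n$th increment has variance $(M(2\lambda)/M(\lambda)^2)^n$. Since $c>1$, this is summable for small $\lambda$. The limit $W=W(\lambda)$ then has mean one.

The probability of $\{W=0\}$ is a fixed point of $f(r)=e^{c(r-1)}$ and is less than one. It is therefore the extinction probability, and $W>0$ almost surely on survival.

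Choose $\lambda$ with negative first coordinate. By isotropy, the step law tilted by $e^{\lambda\cdot w}$ has negative drift in that coordinate. The expected contribution to $W_n$ of vertices with $[x_v]_s=*$ is the probability that the tilted walk has first coordinate at least $s$ at time $n$. This decays exponentially. Hence, for every $s$,
$$e^{\lambda\cdot x_o}W(\lambda)=\lim_nM(\lambda)^{-n}\sum_{|v|=n,\ [x_v]_s\ne*}e^{\lambda\cdot x_v}$$
is a function of the level-$s$ observation.

Take $\zeta$ linearly independent such vectors and solve
$$\lambda_i\cdot\hat x=\lambda_i\cdot x_o+\log W(\lambda_i),\qquad i=1,\dots,\zeta.$$
This defines a remote estimator on survival.

The upper tail of $\log W$ is exponential by Markov's inequality. For the lower tail, $W\ge e^{-Cn}W_v$ for every $v$ in generation $n$, where the $W_v$ are independent copies of $W$. With $r=\mathbb P(W<1)<1$,
$$\mathbb P(0<W<e^{-Cn})\le f^{\circ n}(r)-f^{\circ n}(0).$$
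Both iterates converge geometrically to the extinction probability. ∎

## Appendix 2. Proof of Theorem 3

We introduce a Bethe functional $\Phi(t)$. A sweep in $s$ shows that it has no upward jumps. Summing its increments in $t$ then gives (4).

### A. Two Filtrations

Let $\kappa\ge0$ be a random variable on the product of two standard probability spaces, with $\mathbb E\psi(\kappa)<\infty$. For sub-$\sigma$-fields $\mathcal A,\mathcal B$ of the two factors, put
$$e(\mathcal A,\mathcal B)=\mathbb E\psi(\mathbb E[\kappa\mid\mathcal A\otimes\mathcal B]),\qquad \operatorname{Ent}\kappa=\mathbb E\psi(\kappa)-\psi(\mathbb E\kappa).$$

Modulo null sets, a filtration has at most countably many discontinuities. They are the jumps of $s\mapsto\sum_n2^{-n}\|\mathbb E[f_n\mid\mathcal A_s]\|_2^2$, where $(f_n)$ is dense in the unit ball of $L^2$.

**Lemma 1.** *(i) The function $e$ is nondecreasing. If $\mathcal A\subset\mathcal A'$ and $\mathcal B\subset\mathcal B'$, then*
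$$e(\mathcal A',\mathcal B')-e(\mathcal A,\mathcal B')-e(\mathcal A',\mathcal B)+e(\mathcal A,\mathcal B)\ge0.$$

*(ii) For filtrations $(\mathcal A_s)$ and $(\mathcal B_s)$, let $D(J)$ be this mixed difference between the endpoints of an interval $J$. Every family of non-overlapping intervals satisfies $\sum_JD(J)\le\operatorname{Ent}\kappa$. For each $\eta>0$, there are bounded nondecreasing functions $\sigma,\sigma'$, continuous wherever the respective filtration is, such that every such family satisfies*
$$\sum_JD(J)\le\eta+\sum_J\sigma(J)\sigma'(J).$$
*Here $\sigma(J)$ is the increment of $\sigma$ over $J$.*

*Proof.* An increment of $e$ has the form $\mathbb E[Z^1\log(Z^1/Z^0)]\ge0$, where $Z^0,Z^1$ are nested conditional expectations of $\kappa$. The function $a\log(a/b)$ is jointly convex. Jensen's inequality in the second factor proves (i).

For (ii), it suffices to treat finite families. Write $\sum_JD(J)=A_1(\kappa)-A_2(\kappa)$. Here $A_1$ sums the $\mathcal A$-increments with $\mathcal B$ taken at the right endpoints, and $A_2$ uses the left endpoints. Each $A_i$ is a sum of some of the increments along one chain from the trivial to the full $\sigma$-field. Thus $0\le A_i\le\operatorname{Ent}$.

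By the log-sum inequality, both $A_i$ and $\operatorname{Ent}-A_i$ are subadditive in $\kappa$. For $0\le\kappa_0\le\kappa$ it follows that
$$|A_i(\kappa)-A_i(\kappa_0)|\le\operatorname{Ent}(\kappa-\kappa_0)+|\operatorname{Ent}\kappa-\operatorname{Ent}\kappa_0|.$$

Let $\kappa_n$ be $1/n$ plus the conditional expectation of $\kappa$ on the $n$th member of a generating sequence of finite product partitions. Then $\kappa_n\to\kappa$ in $L^1$, and $\psi^+(\kappa_n)$ is uniformly integrable. Compare both variables with $\min(\kappa,\kappa_n)$. For large $n$, replacing $\kappa$ by $\kappa_n$ changes every sum $\sum_JD(J)$ by at most $\eta$.

For $\kappa_n$, we have $e(\mathcal A_s,\mathcal B_{s'})=\mathbb EF(\pi_s,\pi'_{s'})$. The vectors $\pi,\pi'$ of conditional cell probabilities are independent martingales, and $F$ is smooth on a compact product of simplices. Expand to second order in each argument. The linear terms have mean zero, so
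$$D(J)\le C\,\mathbb E|\Delta\pi|^2\,\mathbb E|\Delta\pi'|^2.$$
Take $\sigma(s)=C\,\mathbb E|\pi_s|^2$ and $\sigma'(s)=\mathbb E|\pi'_s|^2$. ∎

For closed intervals of length at most $h$, the sum $\sum_J\sigma(J)\sigma'(J)$ is at most twice the $d\sigma\otimes d\sigma'$ measure of $\bigcup_JJ\times J$. This set lies within $h$ of the diagonal. As $h\to0$, only common discontinuities can contribute, and those avoided by the intervals do not.

### B. Edge Terms

Join two tied trees by an edge and fix their shapes. Choose a source in each, at depths $\rho,\rho'$. Let $\xi,\xi'$ be the root positions in the two frames, and let $z$ be the second source value minus the first. Up to translation, the joined configuration has density
$$\kappa_{z,y}=k(\xi-\xi'-z,y)$$
with respect to $dz\,\nu(dy)$ and the product law of the two frames.

If $m,m'$ are posteriors given $\sigma$-fields $\mathcal A,\mathcal B$ that contain these sources, then
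$$\mathbb E[\log Z(m,m',Y)\mid\text{shapes}]=\iint e_{z,y}(\mathcal A,\mathcal B)\,dz\,\nu(dy). \tag{13}$$
Bound $\psi^+$ by Jensen's inequality and (A). For the negative part, use $\psi^-(a)\le a|z|+e^{-|z|}$. This gives
$$\mathbb E\big[|\log Z|\mid\text{shapes}\big]+\iint\operatorname{Ent}\kappa_{z,y}\,dz\,\nu(dy)\le C(1+\rho+\rho'). \tag{14}$$
A beacon is an edge with kernel $\beta$ to a known point, so it obeys the same bound.

These depths can be controlled uniformly in time. Suppose that at some time the root is tied and its nearest source has depth at least $n$. Consider a path of length $n$ from the root that is the first to become active, and put $t_*=1/(2+2c)$. The probability that it is active by $t_*$ is at most $2^{-n}$. Otherwise its first $n$ vertices have no beacon active at $t_*$, which has probability $e^{-\delta t_*n}$.

Thus there is a *first source*, available from the moment the root becomes tied, whose depth has an exponential tail. Below, $R$ denotes a function of the shape that has all moments and does not depend on $t$, $s$ or $h$.

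### C. The Bethe Functional

Let $m_j$ be the posterior of child $j$ in its own subtree. Let $\mu$ be the point mass at $x_o$ if that position is observed. Otherwise let $\mu$ be Lebesgue measure on the positions allowed by the root's own observation. Define
$$Z_o=\int\prod_j(k_{Y_j}*m_j)(x)\prod_b\beta(z_b-x)\,\mu(dx),$$
with products over the active edges and beacons at the root. Set $Z_o=1$ if the root is not tied.

For a tied root, the normalized integrand is its posterior, by Bayes' rule. This remains true at $s=-\infty$. Indeed, the joint law of the branches is absolutely continuous with respect to their product law. Under a product law, decreasing intersections of $\sigma$-fields commute with finite products, modulo null sets.

Let $M_j$ be the root's posterior with branch $j$ removed, and put $Z_j=Z(m_j,M_j,Y_j)$. In all cases, including untied ones,
$$Z_o=Z_j\,Z_{o\setminus j}. \tag{15}$$
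Adding the inputs one at a time expresses $\log Z_o$ as a sum of edge terms. By (14), its conditional absolute mean given the shape is at most $R$. The same holds for $\log m_t(x_o)$, which is the change in $\log Z_o$ when the root is revealed.

Given the shapes, the means defining $\alpha,\gamma,\chi$ are zero until the relevant roots are tied, and nondecreasing afterwards. They are bounded by $R$. Hence $\alpha,\gamma,\chi$ have bounded variation.

Using the posteriors at $(t,-\infty)$, define
$$\Phi(t)=\mathbb E\Big[\log Z_o-\frac12\sum_j\log Z_j\Big].$$
Then
$$\Phi(0)=0,\qquad\Phi(2)=\frac c2\,\mathbb E\log k+\delta\,\mathbb E\log\beta(\Xi). \tag{16}$$

Consider a passage from an earlier observation to a later one. First update the $m_j$, one at a time, on the edges that were already active. Then update the root's own data: its new edges, its new beacons and $\mu$. Let $O$ be the change in $\log Z_o$ during this last step, minus half the sum of $\log Z_j$ over the new edges. Identity (15) gives
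$$\Delta\Big(\log Z_o-\frac12\sum_j\log Z_j\Big)=O+\sum_{j\text{ old}}\Big[\frac{a_j-a'_j}2+D_j^*-\frac{D_j}2\Big]. \tag{17}$$
Here:

- $a_j$ is the change in $\log Z_j$ when only $m_j$ is updated;
- $a'_j$ is its change when only $M_j$ is updated;
- $D_j$ is the mixed difference for these two updates;
- $D_j^*$ is the mixed difference when $M_j$ is updated only through the branches that precede $j$.

By the Mecke formula, the expected sum over old edges is a constant, at most $c$, times an expectation over two independent trees joined by an edge. That object is symmetric, so the terms $a_j-a_j'$ cancel in expectation. If both sides are tied at the earlier observation, Lemma 1(i) gives, conditionally on the shapes,
$$0\le\mathbb ED_j^*\le\mathbb ED_j. \tag{18}$$

### D. The Spatial Sweep

**Lemma 2.** *As $t_2-t_1\downarrow0$, we have $\Phi(t_2)-\Phi(t_1)\le o(1)$, uniformly.*

*Proof.* Fix $t$. An *input* of the root is an active beacon or an active edge to a tied child. Call the root *central* if it is revealed or has at least two inputs. A non-central root contributes zero to $\Phi$. At a central root, only edges with both sides tied contribute. Conversely, any such edge makes the root central. Restricting to central roots therefore preserves the symmetry of the edge terms.

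On this event, apply (17) between $\mathcal F_{t,s}$ and $\mathcal F_{t,s+h}$. Take expectations in the frame of the first source, and integrate against $ds/h$ over $\mathbb R$.

*The edge terms.* Given the source values, each of $a_j$, $a'_j$, $D_j^*$ and $D_j-D_j^*$ has nonnegative conditional mean. This is Lemma 1(i), with $\kappa$ multiplied by a bounded nonnegative function of those values. A change of frame shifts $s$ by a function of the same values. By Tonelli's theorem, the integrated means do not depend on the frame. They are finite by (14), so the terms $a_j-a_j'$ still cancel.

Fix the two shapes. In representation (13), the two filtrations are $\mathcal A_s$ and $\mathcal B_{s-z_1}$, where $\mathcal A$ and $\mathcal B$ do not depend on $z$. Each has countably many discontinuities. **For almost every $z$, they have no common discontinuity.**

The integral $h^{-1}\int D([s,s+h])\,ds$ is an average of sums over partitions of mesh $h$. By Lemma 1, it tends to zero for almost every $(z,y)$ and is at most $\operatorname{Ent}\kappa_{z,y}$. By (14), (18) and dominated convergence, the total edge contribution tends to zero.

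*The root term.* This is zero if the root is revealed at time $t$. Otherwise fix the shape and put $X_s=[x_o]_s$. Let $\mathcal E_{t,s}$ be the observation $\mathcal F_{t,s}$ without $X_s$. Let $H$ denote entropy relative to Lebesgue measure plus a unit atom at $*$. The integrated mean of $O$ is
$$\omega_h(t)=-\frac1h\int\big[H(X_{s+h}\mid\mathcal E_{t,s+h})-H(X_s\mid\mathcal E_{t,s+h})\big]ds.$$

Since $X_s$ is a function of $X_{s+h}$, the bracket decreases when the conditioning is enlarged. For a fixed conditioning $\mathcal E$, the expression telescopes to $-H(x_o\mid\mathcal E)$. Compare with no conditioning, and with conditioning on all other positions, labels and beacons. Both resulting entropies are bounded by $R$ in absolute value. Thus
$$|\omega_h(t)|\le R,\qquad\omega_h(t_1)\le\omega_h(t_2), \tag{19}$$
where the second inequality holds whenever the root is central and unrevealed at both times $t_1<t_2$.

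*The endpoints.* For an unrevealed root, the mean of $\log Z_o$ at level $s$ is a sum of edge terms minus $H(X_s\mid\mathcal E_{t,s})$. For a revealed root, it is a sum of edge terms. Given the sources, all edge means are monotone in $s$. They converge at both ends by martingale convergence and (14).

The comparison with the two extreme conditionings shows that $H(X_s\mid\mathcal E_{t,s})\to0$ as $s\to-\infty$. It also shows that
$$H(x_o\mid\mathcal E_{t,s})-H(X_s\mid\mathcal E_{t,s})\to0\qquad(s\to+\infty).$$
At $s=+\infty$, the root and its tied children are known exactly. The left side of (17) therefore integrates to $\Phi^\infty(t)-\Phi(t)$, where
$$\Phi^\infty(t)=\mathbb E\Big[\mathbf 1_{\rm central}\Big(\frac12\sum_{j\text{ active, tied}}\log k(x_o-x_j,Y_j)+\sum_{b\text{ active}}\log\beta(z_b-x_o)\Big)\Big].$$

We have shown that
$$\Phi(t)=\Phi^\infty(t)-\lim_{h\to0}\mathbb E\big[\omega_h(t);\ o\text{ central and unrevealed}\big].$$
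The activation, tying and reveal times have continuous laws. Hence $\Phi^\infty$ is continuous, and the probability that the root changes status between $t_1$ and $t_2$ tends to zero uniformly. The lemma follows from (19). ∎

### E. Summation in Time

Partition $[0,2]$ into dyadic intervals of length $h$, and apply (17) on each with $s=-\infty$.

*The root terms.* On $[t,t+h]$, a single new edge contributes $\frac12\log Z_j$. A single new beacon contributes $\log(\beta*m)(z_b)$, and the reveal of the root contributes $\log m(x_o)$. Here $m$ is the root's posterior without that event.

Two or more events at the root have probability $O(h^2)$. By Hölder's inequality and the moments of $R$, they contribute $O(h^{3/2})$. The Mecke formula thus gives
$$\mathbb EO=\begin{cases}h\big[\frac c2\alpha(t+h)+\delta\gamma(t+h)\big]+O(h^{3/2}),&t<1,\\[2pt] h\,\chi(t+h)+O(h^{3/2}),&t\ge1.\end{cases} \tag{20}$$
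At $t+h=2$, read $\chi$ with the root's own reveal withheld.

*The mixed terms.* Fix the two independent shapes at an edge. Both mixed terms vanish on intervals that end before both sides are tied.

Consider the interval containing the later tying time $\tau$, say that of the first side. Its terms are bounded by $R$. For small $h$, Lemma 1(i) places their means between $0$ and
$$\iint\big[e_{z,y}(\mathcal A_{\rm full},\mathcal B_{t+h})-e_{z,y}(\mathcal A_{\rm full},\mathcal B_t)\big]dz\,\nu(dy).$$
The tying time of the first side has a continuous law and is independent of the second shape. So $\mathcal B$ is almost surely continuous at $\tau$, and this bound tends to zero.

On all later intervals, (18) and Lemma 1(ii) apply. Let $T$ be the set of times at which the filtration, conditioned on a random shape, is discontinuous with positive probability. It is countable, since its points are jumps of the mean of the monotone function in Part A. By independence, all common discontinuities of the two sides almost surely lie in $T$.

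Omit the closed intervals that meet a finite set $T_0\subset T$. By Lemma 1 and dominated convergence, the expected sum of the remaining mixed terms tends to zero as first $h\to0$ and then $T_0\uparrow T$.

There are at most $2|T_0|$ omitted intervals. By Lemma 2, their total contribution to $\Phi(2)-\Phi(0)$ is at most $o(1)$ as $h\to0$. On the other intervals, the terms (20) form Riemann sums of functions of bounded variation. Consequently,
$$\Phi(2)-\Phi(0)\le\int_0^1\Big[\frac c2\alpha(t)+\delta\gamma(t)\Big]dt+\int_1^2\chi(t)\,dt.$$
Substituting (16) gives (4). ∎

## References

[1] M. J. Taghizadeh, R. Parhizkar, P. N. Garner, H. Bourlard, A. Asaei, Ad hoc microphone array calibration: Euclidean distance matrix completion algorithm and theoretical guarantees, arXiv:1409.0203.

[2] A. Karbasi, S. Oh, Robust localization from incomplete local information, arXiv:1110.3018.

[3] A. Javanmard, A. Montanari, Localization from incomplete noisy distance measurements, arXiv:1103.1417.

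[4] E. Arias-Castro, S. Vishwanath, Stability of sequential lateration and of stress minimization in the presence of noise, arXiv:2310.10900.

[5] S. Vishwanath, E. Arias-Castro, Minimax optimality of classical scaling under general noise conditions, arXiv:2502.00947.

[6] A. T. Ihler, J. W. Fisher, R. L. Moses, A. S. Willsky, Nonparametric belief propagation for self-localization of sensor networks, IEEE J. Sel. Areas Commun. 23 (2005).

[7] H. Wymeersch, J. Lien, M. Z. Win, Cooperative localization in wireless networks, Proc. IEEE 97 (2009).

[8] A. El Alaoui, A. Montanari, On the computational tractability of statistical estimation on amenable graphs, arXiv:1904.03313.

[9] S. Kudekar, T. Richardson, R. Urbanke, Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC, IEEE Trans. Inf. Theory 57 (2011).

[10] S. Kumar, A. J. Young, N. Macris, H. D. Pfister, Threshold saturation for spatially-coupled LDPC and LDGM codes on BMS channels, arXiv:1309.7543.

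[11] I. McCowan, M. Lincoln, I. Himawan, Microphone array shape calibration in diffuse noise fields, IEEE Trans. Audio Speech Lang. Process. 16 (2008).

[12] J. Jacod, Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales, Z. Wahrsch. Verw. Gebiete 31 (1975).

[13] D. Guo, S. Shamai, S. Verdú, Mutual information and conditional mean estimation in Poisson channels, IEEE Trans. Inf. Theory 54 (2008).

[14] S. P. Kasiviswanathan, C. Moore, L. Theran, The rigidity transition in random graphs, Proc. SODA (2011).

[15] Y. Peled, On the $d$-rigidity phase transition in random graphs, arXiv:2605.25711.

[16] C. Méasson, A. Montanari, R. Urbanke, Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding, IEEE Trans. Inf. Theory 54 (2008).

[17] D. L. Donoho, A. Javanmard, A. Montanari, Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing, IEEE Trans. Inf. Theory 59 (2013).

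[18] J. Barbier, M. Dia, N. Macris, F. Krzakala, L. Zdeborová, Rank-one matrix estimation: analysis of algorithmic and information theoretic limits by the spatial coupling method, arXiv:1812.02537.

[19] J. D. Biggins, Martingale convergence in the branching random walk, J. Appl. Probab. 14 (1977).
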